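# A Short Proof That BanditPAM Runs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning Around Medoids (PAM) is a standard $k$-medoids algorithm whose steps take time quadratic in the number of points $n$. The main theorem of Tiwari et al. says that their randomized version, BanditPAM, reproduces the output of PAM with probability $1-o(1)$ using $O(n\log n)$ distance computations in expectation. Its proof relies on a separate extreme-value calculation for Gaussian samples. We replace that calculation by one integration by parts. The resulting proof is short and self-contained. It applies whenever the arm means have bounded Fisher information per arm, which includes the Gaussian case as well as bounded and dependent models. We also show that the hypothesis as originally worded, sub-Gaussian arm means, is not sufficient.

## 1 Introduction

In $k$-medoids clustering, a dataset is summarized by $k$ of its own points. PAM [3] chooses them by greedy insertion followed by local search, and it scores each candidate move on the entire dataset. BanditPAM [1] scores the moves on a growing random sample and discards those that fall behind. Each move is thus an arm in a best-arm identification problem.

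The analysis in [1] has two stages. First, a confidence interval argument bounds the cost of one search by a quantity of order

$$n+\sum_x \min\Big(\frac{\log n}{\Delta_x^2},\,n\Big), \tag{1}$$

where $\Delta_x$ is the gap between the mean of arm $x$ and the smallest mean. Second, one must show that (1) has expectation $O(n\log n)$. This is the harder stage, because all the gaps are measured from a random minimum. For it, [1] cites an appendix of Bagaria et al. [2]. That argument uses concentration of the minimum of $n$ independent Gaussians, divides the range of a gap into three intervals, and estimates each contribution.

**Additional related work:** BanditPAM++ [5] gives analogous guarantees under the same distributional assumptions, and [6] gives a Gaussian average-case bound for nearest neighbors. Russo and Pacchiano [7] study how the prior mass near ties governs the cost of best-arm identification as the error probability tends to zero. The exponent $2$ is critical there, as it is in our Appendix A.1.

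Our tools are classical. Lemma 1 below is the usual analysis of successive elimination [4], as given in [1]. Lemma 2 adapts the integration-by-parts proof of Hardy's inequality [8], written with the identity that Stein [9] used for Gaussians. Varying one coordinate while freezing the others is familiar from the isolation lemma [10]. Shen [11] bounds Gaussian gaps by summing over the disjoint events that specify the best coordinate, as we also do. We have not found Lemma 2 itself in the literature.

**Contributions:** We reduce the second stage to a few lines. The function $\varphi_x=1/(\varepsilon+\Delta_x)$ satisfies

$$-\frac{\partial\varphi_x}{\partial\mu_x}=\varphi_x^2$$

unless $x$ is the best arm. Integration by parts therefore bounds $E[\varphi_x^2]$ by a constant plus a multiple of the probability that $x$ is best, and these probabilities sum to one. There is no need to locate the minimum, estimate a Gaussian tail, or split the range of the gaps. The complete proof of the main theorem is Appendix B.1.

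Two points in the original statement need correction.

1. The means are called *sub-Gaussian* in [1], but the result cited from [2] concerns *Gaussian* means. Read literally, the cost bound is false (Appendix A.1). We prove it under a condition that contains the Gaussian model.
2. The Hoeffding bound in [1] is equated with $2\delta$, but it evaluates to $2\sqrt\delta$. Our main proof normalizes the sub-Gaussian parameters so that $2\delta$ is correct. Appendix A.2 proves the main theorem for independent means under the other normalization too, with no change to the algorithm.

## 2 Preliminaries

Let $\mathcal X=\{x_1,\dots,x_n\}$ carry a dissimilarity $d$, which, as in [1], may be any real function. The loss of a medoid set $\mathcal M\subset\mathcal X$ is

$$L(\mathcal M)=\sum_{j=1}^n\min_{m\in\mathcal M}d(m,x_j).$$

Logarithms are natural. A fraction whose denominator is a zero gap is read as $+\infty$.

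### 2.1 Partitioning Around Medoids (PAM)

**BUILD:** Starting from the empty set, PAM adds $k$ medoids, each time taking the point that gives the smallest loss.

**SWAP:** It then repeatedly finds the best exchange of a medoid with a non-medoid. It stops when that exchange does not lower the loss, or after $T$ searches.

Following [1], we treat $k$ and $T$ as constants. PAM and BanditPAM break ties by the same fixed rule.

## 3 BanditPAM

Each step of PAM chooses among $N\le kn$ moves, called arms. Let $g_x(x_j)$ be the change that move $x$ causes in the distance from $x_j$ to its nearest medoid. (For SWAP this is the form in Appendix 1.1 of [1]. In the first BUILD step, $g_x(x_j)=d(x,x_j)$.) PAM selects an arm $x^*$ that minimizes

$$\mu_x=\frac1n\sum_{j=1}^n g_x(x_j).$$

Put $\Delta_x=\mu_x-\mu_{x^*}$.

### 3.1 Adaptive search

BanditPAM replaces each of these at most $k+T$ minimizations by a call to the search below. Draw fresh independent uniform indices $J_1,\dots,J_n$. With $\delta=n^{-3}$ and known parameters $\sigma_x$, define for every arm $x$ and every $t\le n$

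$$\hat\mu_x(t)=\frac1t\sum_{i\le t}g_x(x_{J_i}),\qquad C_x(t)=\sigma_x\sqrt{\frac{\log(1/\delta)}{t}}=\sigma_x\sqrt{\frac{3\log n}{t}}.$$

**Algorithm 1** (Adaptive-Search [1], with constant batch size $B$).

1. Make all arms active.
2. At the test times $t=B,2B,\dots,n$, while more than one arm is active, update the estimates of the active arms. An active arm $x$ *passes* the test, and stays active, if
$$\hat\mu_x(t)-C_x(t)\le\hat\mu_y(t)+C_y(t)\quad\text{for every active }y.$$
3. If one arm remains, return it. Otherwise compute the remaining means exactly and return the best arm.

### 3.2 Algorithmic details

We end the last batch at $t=n$, as the cost count in [1] presumes. Completing that batch would affect only the constants in Theorem 2.

Let $M_x$ be the number of distances computed for arm $x$, and let $M=\sum_xM_x$. If the last test that $x$ passes is at time $t$, with $t=0$ if it passes none, then

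$$M_x\le\min(B+2t,\;2n). \tag{2}$$

Indeed, the cost is at most $\min(t+B,n)$ when $t<n$, and at most $2n$ when $t=n$.

Updating the cached distances to the medoids and checking whether a swap helps costs a further $O(n)$ per call. The total $M_{\rm total}$ includes this work.

## 4 Analysis of the Algorithm

The first assumption concerns sampling from a fixed dataset.

**(A1)** In every call, for every arm $x$ and real $\lambda$, a uniform index $J$ satisfies
$$E\,e^{\lambda(g_x(x_J)-\mu_x)}\le e^{\lambda^2\sigma_x^2/4}.$$

By the Chernoff bound, for either sign and any $\theta>0$,

$$\Pr\big(\pm(\hat\mu_x(t)-\mu_x)>\theta\,C_x(t)\big)\le n^{-3\theta^2}. \tag{3}$$

For one call, we recover the bound of [1] with its stated constants once $n$ is large.

**Theorem 1.** *Assume (A1), and let $n$ be sufficiently large in terms of $k$. Algorithm 1 returns $x^*$ with probability at least $1-2/n$, and, with the sum taken over all arms,*

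$$E[M]\le4n+\sum_x\min\Big[\frac{12(\sigma_x+\sigma_{x^*})^2\log n}{\Delta_x^2}+B,\;2n\Big].$$

For the main theorem the dataset is random. As in [1], we impose a uniform bound on the $\sigma_x$ and a distributional condition on the means of each call, given that the call occurs.

**(A2)** There are constants $\sigma,I>0$ such that, in every call, $\sigma_x\le\sigma$ for all arms and the vector $\mu=(\mu_x)$ has a density $f$ on $\mathbb R^N$ with

$$\sum_xE[s_x^2]\le IN,\qquad s_x=\frac{\partial_xf(\mu)}{f(\mu)}.$$

Here $\partial_x=\partial/\partial\mu_x$, and $f$ is locally absolutely continuous on almost every line parallel to a coordinate axis.

Thus $I$ bounds the Fisher information per arm. For the independent $\mathcal N(\gamma,\tau^2)$ means of [2], we have $s_x=-(\mu_x-\gamma)/\tau^2$, so the condition holds with $I=\tau^{-2}$.

**Theorem 2 (main theorem).** *Under (A1), BanditPAM with $\delta=n^{-3}$ returns the same $k$ medoids as PAM with probability $1-O(1/n)$. Under (A1) and (A2),*

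$$E[M_{\rm total}]=O(n\log n).$$

**Remark 1:** The density condition also holds for independent $\mathrm{Beta}(\alpha,\alpha)$ means when $\alpha>2$, since the Fisher integrand has order $u^{\alpha-3}$ at distance $u$ from an endpoint. It holds for jointly Gaussian means with covariance $\Sigma$ when $\operatorname{tr}\Sigma^{-1}\le IN$.

**Remark 2:** Theorem 1 assumes nothing about the means. It therefore covers any other model with bounded $\sigma_x$ in which (1) has expectation $O(n\log n)$, such as one where all arms but $x^*$ have gaps bounded away from zero.

## 5 Discussion and Conclusions

The almost linear cost of BanditPAM follows from a union bound and an integration by parts. The hypothesis on the means is sharp within the family $\mathrm{Beta}(\alpha,\alpha)$: the guarantee holds for $\alpha>2$ and fails for $\alpha\le2$, although all these laws are sub-Gaussian. Like the assumption in [1], (A2) is a model for the arm means. We do not derive it from the geometry of the data.

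# Appendix

## A Additional Discussions

This appendix explains the two corrections. The proofs in Appendix B do not depend on it.

### A.1 Violation of distributional assumptions

**Sub-Gaussian means do not suffice.** Take $k=1$, $T=0$ and $n$ even. Let $U_1,\dots,U_n$ be independent copies of a variable $U\in[0,1]$, and set

$$d(x_i,x_j)=U_i+1+(-1)^j.$$

The means $U_i+1$ are independent and bounded, hence sub-Gaussian. Since $\cosh\lambda\le e^{\lambda^2/2}$, (A1) holds with $\sigma_x=\sqrt2$.

All arms have the same sampling error, so an active arm passes at time $t$ exactly when $t\le24\log n/\Delta_x^2$. Also $\Delta_{x_i}\le U_i$. Each arm $x_i\ne x^*$ therefore costs at least $\min(24\log n/U_i^2,\,n)$. By monotone convergence,

$$\frac{E[M]}{n\log n}\ge E\min\Big(\frac{24}{U^2},\frac n{\log n}\Big)-\frac1{\log n}\longrightarrow24\,E[U^{-2}].$$

The limit is infinite for $U\sim\mathrm{Beta}(\alpha,\alpha)$ with $\alpha\le2$. For uniform $U$, the same inequality gives $E[M]=\Omega(n^{3/2}\sqrt{\log n})$. This is the order of the upper bound noted in [2] for uniform means.

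**Why bounded laws matter.** Suppose that (A1) holds with $\sigma_x\le\sigma$ and that the first medoid $m_1$ is correct. Then $D=d(x,x_J)-d(m_1,x_J)$ has nonnegative mean and standard deviation at most $\sqrt2\sigma$. Hence every mean $E\min(D,0)$ of the second BUILD call lies in $[-\sqrt2\sigma,0]$. For large $n$, that call cannot have independent Gaussian means of fixed positive variance. This is a reason to prefer a hypothesis such as (A2), which admits bounded laws.

### A.2 The normalization of $\sigma_x$

Let **(A1′)** be (A1) with $\lambda^2\sigma_x^2/2$ in the exponent. Multiplying the input parameters by $\sqrt2$ turns (A1′) into (A1). We now consider what happens if they are not multiplied.

**Theorem 1 can fail under (A1′).** Let $B=2$, let $3$ divide $n$, and put $p=3/n$. Partition $\mathcal X$ into triples. Set $d(x^*,\cdot)\equiv1-2p$ and $\sigma_{x^*}=0$. For $x\ne x^*$, let $d(x,y)$ be $0$ on the triple containing $x$ and $1$ elsewhere, so that $\mu_x=1-p$.

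The Kearns–Saul inequality [12, 13] says that a Bernoulli variable of mean $p$ or $1-p$ satisfies (A1′) with

$$\sigma_x^2=\frac{1-2p}{2\log((1-p)/p)}.$$

With this choice, $C_x(2)\to\sqrt3/2<1$. With probability $3/n$ the first two samples lie in one triple. Some $x\ne x^*$ then has $\hat\mu_x(2)=0$ and, for large $n$, eliminates $x^*$. So the error probability exceeds $2/n$.

The main theorem nevertheless survives.

**Proposition.** *Assume (A1′) and (A2), with independent means within each call. Then BanditPAM agrees with PAM with probability $1-O(n^{-1/2})$, and $E[M_{\rm total}]=O(n\log n)$.*

*Proof.* It suffices to treat one call.

*Error.* Condition on the data and the earlier calls. By Hölder's inequality, $g_x-g_{x^*}$ satisfies (A1′) with parameter $r=\sigma_x+\sigma_{x^*}\le2\sigma$. If $r=0$, then $x$ cannot eliminate $x^*$. Otherwise it does so at time $t$ with probability at most

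$$\exp\Big(-\frac{t\big(\Delta_x+r\sqrt{3\log n/t}\big)^2}{2r^2}\Big)\le n^{-3/2}e^{-t\Delta_x^2/(8\sigma^2)}.$$

Sum over $t$ and $x$, remove the conditioning, and apply Lemma 2 of Appendix B:

$$\Pr(\text{error})\le n^{-3/2}\,E\sum_x\min(8\sigma^2/\Delta_x^2,\,n)=O(n^{-1/2}).$$

*Cost.* Except with probability $2Nn^{-5}$, we have $|\hat\mu_x(t)-\mu_x|\le2C_x(t)$ for all $x$ and $t$. Let $y$ be the returned arm. It passes every test performed, so on this event an arm $x$ that passes at time $t$ has $|\mu_x-\mu_y|\le3(C_x(t)+C_y(t))$. By (2),

$$M\le BN+2W_y,\qquad W_y=\sum_x\min\Big(\frac a{(\mu_x-\mu_y)^2},\,n\Big),\qquad a=108\sigma^2\log n.$$

Lemma 2 gives $E[W_{x^*}]=O(n\log n)$.

Now fix any arm $z$. The marginal density $f_x$ of $\mu_x$ is at most $\frac12\int|f_x'|\le\frac12(Es_x^2)^{1/2}$, and $\int_{\mathbb R}\min(a/u^2,n)\,du=4\sqrt{an}$. Hence

$$E[W_z\mid\mu_z]\le n+2N\sqrt{Ian}.$$

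Given $\mu_z$, the terms of $W_z$ are independent and lie in $[0,n]$. By Hoeffding's inequality, $W_z$ exceeds its conditional mean by more than $n\sqrt{N\log n}$ with probability at most $n^{-2}$. So $\max_zW_z=O(n^{3/2}\sqrt{\log n})$ except with probability $k/n$. Since $M\le2nN$ always,

$$E[M]\le BN+2E[W_{x^*}]+O(n^{3/2}\sqrt{\log n})\Pr(\text{error})+2nN\cdot O(1/n)=O(n\log n).\qquad\blacksquare$$

## B Proofs of Theorems 1 and 2

### B.1 The main theorem

Consider one call, conditional on the data and the earlier calls. Let $G$ be the event that $|\hat\mu_x(t)-\mu_x|\le C_x(t)$ for all arms $x$ and all $t\le n$. Put

$$h_x=\frac{12(\sigma_x+\sigma_{x^*})^2\log n}{\Delta_x^2}.$$

**Lemma 1.** *Under (A1), $\Pr(G^c)\le2k/n$. On $G$, the search returns $x^*$, and $M_x\le B+2\min(h_x,n)$ for every arm $x$.*

*Proof.* By (3) and a union bound, $\Pr(G^c)\le2Nn\cdot n^{-3}\le2k/n$.

On $G$, the lower confidence bound of any minimizer is at most $\mu_{x^*}$, and every upper confidence bound is at least $\mu_{x^*}$. So all minimizers stay active, and $x^*$ is returned. If $x$ passes at time $t$, then

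$$\mu_x-2C_x\le\hat\mu_x-C_x\le\hat\mu_{x^*}+C_{x^*}\le\mu_{x^*}+2C_{x^*},$$

which rearranges to $t\le h_x$. Now apply (2). $\blacksquare$

**Lemma 2.** *If $\mu$ has a density as in (A2), then for all $a,b>0$,*

$$E\sum_x\min\Big(\frac a{\Delta_x^2},\,b\Big)\le4aIN+8b.$$

*Proof.* Put $\varepsilon=\sqrt{a/b}$ and $\varphi_x=1/(\varepsilon+\Delta_x)$. The summand equals $a/\max(\Delta_x,\varepsilon)^2$, which is at most $4a\varphi_x^2$.

Since $\Delta_x=(\mu_x-\min_{y\ne x}\mu_y)_+$, we have almost everywhere

$$\varphi_x^2=\varepsilon^{-2}\,\mathbf 1\{x=x^*\}-\partial_x\varphi_x.$$

Take expectations and integrate by parts in $\mu_x$:

$$E[\varphi_x^2]-\varepsilon^{-2}\Pr(x=x^*)=E[\varphi_xs_x]\le\tfrac12E[\varphi_x^2]+\tfrac12E[s_x^2].$$

There is no boundary term: $\varphi_x$ is bounded and Lipschitz, and $f$ and $\partial_xf=s_xf$ are integrable, so $f$ tends to zero at both ends of almost every line in this direction.

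Thus $E[\varphi_x^2]\le E[s_x^2]+2\varepsilon^{-2}\Pr(x=x^*)$. The probabilities sum to one, so $\sum_xE[\varphi_x^2]\le IN+2b/a$. Multiply by $4a$. $\blacksquare$

**Proof of Theorem 2.** If $G$ holds in every call, BanditPAM makes the same moves as PAM. By Lemma 1, this has probability at least $1-2k(k+T)/n$.

In each call, $h_x\le48\sigma^2\log n/\Delta_x^2$. Use Lemma 1 on $G$ and the bound $M\le2nN$ on $G^c$. Lemma 2 with $a=48\sigma^2\log n$ and $b=n$ then gives

$$E[M]\le BN+384\,\sigma^2IN\log n+16n+4kN=O(n\log n).$$

There are at most $k+T$ calls, each with $O(n)$ additional work. $\blacksquare$

### B.2 The constants in Theorem 1

Lemma 1 already gives Theorem 1 up to constant factors. The stated constants need two refinements that are absent from [1]. One is needed because a SWAP call has up to $kn$ arms. The other is needed because an arm with $n\le h_x<2n$ may reach the exact computation and cost $2n$.

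**Proof of Theorem 1.** Fix an arm with $\sigma_x>0$; an arm with $\sigma_x=0$ has no sampling error. Let $S_t=t(\hat\mu_x(t)-\mu_x)$. Doob's maximal inequality for $e^{\pm\lambda S_t}$ gives

$$\Pr\Big(\max_{t\le v}|S_t|>r\Big)\le2e^{-r^2/(v\sigma_x^2)}.$$

Taking $v=4u/3$ and $r=\sigma_x\sqrt{3u\log n}$ shows that this arm violates $G$ at some $t\in[u,4u/3]$ with probability at most $2n^{-9/4}$. The range $[1,n]$ is covered by $O(\log n)$ such intervals. So, for large $n$,

$$\Pr(G^c)=O(kn^{-5/4}\log n)\le\frac2{kn}.$$

This proves the probability claim and gives $E[M\mathbf 1_{G^c}]\le4n$.

Since $M_x\le2n$ always, it remains to show that $E[M_x\mathbf 1_G]\le h_x+B$ when $h_x<2n$. Let $t$ be the first test time exceeding $h_x/2$. Then $t\le h_x/2+B$ and $\Delta_x>\sqrt2\,(C_x(t)+C_{x^*}(t))$.

If $G$ holds and $x$ passes this test, then

$$(\mu_x-\hat\mu_x)+(\hat\mu_{x^*}-\mu_{x^*})>(\sqrt2-1)(C_x+C_{x^*}).$$

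By (3), this has probability at most $2n^{-3(\sqrt2-1)^2}\le2n^{-1/2}\le1/3$ for $n\ge36$. In that case Lemma 1 gives $M_x\le B+2h_x$. If $x$ does not pass a test at time $t$, then $M_x\le t$. Therefore

$$E[M_x\mathbf 1_G]\le B+\frac{h_x}2+\frac13\cdot\frac{3h_x}2=h_x+B.\qquad\blacksquare$$
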